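# Community Detection via Label Propagation: a Cube Law for Recovery and Collapse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze the Label Propagation Algorithm (LPA) of Raghavan, Albert and Kumara in its original form, with distinct initial labels, asynchronous updates in random order, and uniform tie-breaking. The input is a stochastic block model with $k$ communities of $n$ nodes, internal edge probability $p$ and external edge probability $q$. We assume that $n^{-1/2+\delta}\le p\le n^{-\delta}$ and $q\le pn^{-\delta}$ for a constant $\delta>0$, that $kq=O(p)$, and that $k$ is at most polynomial in $n$.

In this range the outcome is governed by the ratio $q/p^3$. For two communities, LPA returns the planted partition with probability
$$\tanh\Big(\tfrac{2\sqrt2}{\pi}\log^2(1/p)\sqrt{p^3/q}\Big)+o(1),$$
and otherwise, up to probability $o(1)$, it returns a single class. We find the limit law of the output for every fixed $k$. For growing $k$, with probability $1-o(1)$, one label takes the whole network if $q\gg p^3\log^4n$, and recovery is exact if $q\le p^3n^{-\delta}$ and $k\le(np)^2n^{-\delta}$. The latter case includes networks in which most edges join different communities. In all these cases LPA halts within two sweeps.

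## 1 Introduction

In label propagation, every node of a network repeatedly adopts a label that is popular among its neighbors, and the final label classes are read as communities. Cruciani, Natale and Scornavacca [CNS19] proved that a two-label rule of this kind, the 2-Choices dynamics, separates two expanders joined by a very sparse cut with constant probability. They were motivated by the lack of theory for the label propagation heuristics used in practice, and they asked whether denser cuts can be handled.

We study these questions for the original heuristic [RAK07]. In experiments it stops after very few sweeps and often finds good partitions. Sometimes, however, one label floods the network [LHLC09]. We prove that both outcomes occur in the stochastic block model, and we locate the transition.

> **Informal description of Theorems 1 and 2.** Suppose that the internal density $p$ lies polynomially between $n^{-1/2}$ and $1$, that $q$ is polynomially smaller than $p$, and that the external degree is at most a constant times the internal degree $np$. Suppose also that there are polynomially fewer than $(np)^2$ communities. Then LPA recovers the communities exactly if $q$ is polynomially below $p^3$, and merges all of them if $q\gg p^3\log^4n$. For a fixed number of communities the transition occurs at $q\asymp p^3\log^4n$ and has an explicit limit law.

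The outcome is decided by a race in a vanishing fraction of the first sweep. A label held by $s$ nodes of a community is adopted there with probability about $\binom s2p^2$. This quadratic growth explodes after about $p^{-2}$ updates per community, up to logarithmic factors. The first label to explode needs about $(pq)^{-1/2}$ further updates per community to invade the others. A community keeps its identity only if one of its own labels explodes in the meantime. Equating the two times gives $q\approx p^3$.

### 1.1 Label Propagation Algorithms

The fixed points of LPA are the local minima of a Potts energy [TK08], but this does not say which one is reached. Traag and Šubelj [TŠ23] note that even the number of sweeps is not understood theoretically.

The closest rigorous results concern modified algorithms.

- Kothapalli, Pemmaraju and Sardeshmukh [KPS13] study Max-LPA, which is synchronous and breaks ties toward the largest label. They prove recovery for $p=\Omega(n^{-1/4+\epsilon})$ and $q=O(p^2)$.
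- Kiwi, Lichev, Mitsche and Prałat [KLMP23] prove that a synchronous variant, with ordered tie-breaking in its first round, leaves one label on $G(n,p)$ when $np\ge n^{5/8+\epsilon}$.
- Clementi et al. [CDG+15] analyze a label propagation protocol on random graphs whose edges change over time.

**Comparison with our result.** To our knowledge, ours is the first rigorous analysis of the unmodified algorithm on the block model. The modifications matter: for $p^3\log^4n\ll q\ll p^2$, at densities covered by both results, Max-LPA succeeds and LPA fails.

Our range of degrees reaches the exponent $1/2$ of [CNS19]. That work treats two communities and a cut containing an $O(n^{-1/2})$ fraction of the edges. With many communities we allow any constant fraction below one. On the other hand, [CNS19] covers deterministic graphs and uses a quasi-linear number of messages, whereas our graphs are random and LPA reads every edge.

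### 1.2 Evolutionary dynamics

Super-linear imitation on a clustered population was proposed in [CNS19] as a model of speciation. Shimizu and Shiraga [SS19] found the cut density, $q/p=\sqrt5-2$, up to which 2-Choices can *maintain* two established types. For the plurality rule, our result shows that *creating* different types is much harder than maintaining them. Throughout our range the planted partition is a stable state. Yet for $p$ polynomially below $n^{-1/3}$ and $q=p^3\log^5n$, two communities end with the same type, although almost no node has a neighbor outside its own.

### 1.3 Reinforced processes

Studying a super-linear urn through the explosion times of independent birth processes is Rubin's idea; see [Dav90], and [OS05] for preferential attachment. A related slow start, for 2-Choices with distinct labels on the complete graph, appears in [BCE+17].

The obstacle for LPA is that both endpoints of an edge use it, so the updates are dependent. We give an exposure of the first sweep under which the undecided edges remain exactly independent (Lemma 1).

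## 2 Notation

**Definition 1 (Block model).** The node set is the disjoint union of $V_1,\dots,V_k$, each of size $n$. Each pair $uv$ is an edge independently, with probability $p_{uv}=p$ inside a community and $p_{uv}=q$ otherwise.

**Definition 2 (LPA [RAK07]).** Initially every node has its own name as label. In a *sweep*, the nodes are activated once each, in a fresh uniformly random order. An activated node adopts a label of maximum multiplicity among the current labels of its neighbors, with ties broken uniformly. The algorithm halts after a sweep if every node holds such a label, and it outputs the label classes.

Throughout, $\delta>0$ is fixed, $n\to\infty$, and
$$n^{-1/2+\delta}\le p\le n^{-\delta},\qquad 0\le q\le pn^{-\delta},\qquad kq\le p/\delta,\qquad 2\le k\le n^{1/\delta}.\tag{H}$$
Implicit constants may depend on $\delta$, and logarithms are natural. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We set
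$$M=p^{-2},\quad \eta=M/n,\quad \varepsilon=q/p,\quad R=\varepsilon M=q/p^3,\quad \theta=\frac1{1+(k-1)\varepsilon},$$
$$K=\lceil\log^3n\rceil,\quad B=\lceil p^{-11/10}\rceil,\quad \mu=pB,\quad L=\log(kM),\quad \Delta=\frac{\pi^2}{2L^2},\quad T_0=\frac{10}{\log M}.$$
Thus $\eta,\varepsilon\le n^{-\delta}$ and $k\varepsilon=O(1)$, and both $L$ and $\log M$ are $\Theta(\log n)$.

**The first sweep.** We activate each node at an independent exponential time of rate $\eta$. Until then it is *pending*. Each community has about $M$ activations during $[0,1]$.

To break ties we use independent uniform variables $U_{u,c}\in[0,1]$: node $u$ picks the tied label $c$ with the smallest $U_{u,c}$. Let $c_u$ be the label it picks, $j_u$ the multiplicity of that label, and $\xi_u=U_{u,c_u}$. The history $\mathcal F_t$ records the activation times up to $t$, the edges among activated nodes, and $(c_u,j_u,\xi_u)$ for each activated $u$.

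Node $c$ is the *origin* of label $c$. Let $S(c)$ consist of $c$ and the activated nodes with label $c$. This set only grows. It is the set of holders of $c$, except that an activated origin may have left. Give weight $1$ to the nodes of $V_i$ and weight $\varepsilon$ to all others, and put
$$s_i(c)=|S(c)\cap V_i|,\qquad f_i(c)=\varepsilon|S(c)\setminus V_i|,\qquad w_i(c)=s_i(c)+f_i(c).$$
Let $r_i(c)$ be the sum, over unordered pairs in $S(c)$, of the product of their weights. Then $r_i\le\binom{s_i}2+s_if_i+f_i^2/2\le w_i^2/2$. Let $\lambda_i(c)$ be the rate, given $\mathcal F_t$, at which $s_i(c)$ increases.

**Definition 3 (States of labels, nodes and communities).**

- Label $c$ is *claimed* if $|S(c)|\ge2$. A node is *fresh* if it is pending and its label is unclaimed.
- A node $v\in V_i$ is *ordinary* if the label it originates has $w_i(v)\le3K$.
- A *cell* is born in $V_i$ when some $s_i(c)$ reaches 2. It is *regular* if $c$ was unclaimed until then.
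- Label $c$ *ignites* in $V_i$ when $s_i(c)$ reaches $K$. It *captures* $V_i$ if it is the first label to reach $s_i(c)=B$.
- Label $c$ is *light* in $V_i$ if $s_i(c)<K$ and $f_i(c)\le n^{-\delta/2}$.
- $V_i$ is *calm* if $t\le T_0$, at most $p^{-1/4}$ labels are not light in it, and all labels have $w_i\le p^{-1/2}$.

By the time-change theorem (Appendix C), the $m$-th cell born in $V_i$ has a *driver* $(E_s)_{s\ge2}$ of standard exponential variables. The cell leaves size $s$ when the integral of its rate at that size reaches $E_s$. All these variables are independent, over $s$, $m$ and $i$. We write
$$\zeta_{i,m}=\sum_{s\ge2}E_s\Big/\binom s2 .$$

Once a property of the history has been shown to hold w.o.p., we stop the process at its first failure and assume it when bounding rates.

## 3 Analysis of the Label Propagation Algorithm

For $x\in[0,\infty]$, define a random partition $\mathcal P(x)$ as follows. Take independent standard exponentials $Z_1,\dots,Z_k$, and let $Z_j$ be the smallest. Merge with $V_j$ every $V_i$ such that $Z_i>e^xZ_j$. Keep the other communities as separate classes.

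**Theorem 1 (Limit law of the output).** *Assume (H), let $k$ be fixed, and put*
$$x=\frac{4\sqrt2}{\pi}\log^2(1/p)\sqrt{p^3/q}.$$
*With probability $1-o(1)$, LPA halts within two sweeps. The total variation distance between its output and $\mathcal P(x)$ tends to zero. In particular, for $k=2$ the output is $\{V_1,V_2\}$ with probability $\tanh(x/2)+o(1)$, and it is a single class with probability $1-\tanh(x/2)+o(1)$.*

*Proof.* There are four steps.

1. The labels initially grow like independent quadratic birth processes (Lemmas 1–3).
2. The first ignitions form a Poisson process on the time scale $\Delta$ (Lemma 4).
3. An ignited label captures its community at once, and invades the others after time $\pi/\sqrt{2R}$ (Lemmas 5 and 6).
4. The resulting labels are final (Lemma 7).

The lemmas are proved in Appendix A.

We begin with the conditional law of the graph. Say that an activated node $u$ *shadows* $v$ if, at its activation, $u$ had an already activated neighbor with label $v$.

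**Lemma 1 (Undecided edges).** *Given $\mathcal F_t$, the pairs with a pending endpoint are edges independently. A pair of pending nodes has probability $p_{uv}$. If $u$ is activated, $v$ is pending and $c_u\ne v$, the probability is at most $p_{uv}$. If moreover $u$ does not shadow $v$, it is at least $(1-\xi_u\mathbf 1_{j_u=1})p_{uv}$.*

The next lemma collects consequences that hold during all of $[0,1]$.

**Lemma 2 (General bounds).** *W.o.p. the following hold up to time 1.*

*(a) In any interval $I$, each community has $M|I|+O(Mn^{-\delta/2})$ activations. All but $O(M)$ of its nodes are fresh. Each node shadows $O(1/p)$ nodes, and $\xi_u\le p$ whenever $j_u=1$.*

*(b) $\lambda_i(c)\le r_i(c)+2\eta w_i(c)$.*

*(c) A label that has not ignited has $|S(c)|\le K^2$, and so is light everywhere.*

*(d) If $s_i(c)\ge B$ and $w_i(c')\le(1-\mu^{-1/3})s_i(c)$, then an ordinary node of $V_i$ does not adopt $c'$.*

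Ignition times have relative fluctuations of order $1/\log n$. We therefore need the growth rates to a finer precision than that.

**Lemma 3 (Rates in a calm community).** *W.o.p., up to time $T_0$:*

*(a) a fresh node of $V_i$ sees some light label twice with conditional probability $O(1/\log n)$.*

*Moreover, while $V_i$ is calm:*

*(b) Regular cells are born in $V_i$ at rate $(\theta+o(1))M$, and other cells at rate $o(M)$. The number of cells, and the number of regular cells with pending origin, are both $(\theta+o(1))Mt+O(Mn^{-\delta/2})$.*

*(c) If $w=w_i(c)\ge3$, then $\lambda_i(c)\ge(1-o(1))(w-1)(w-2)/2$.*

*(d) If $c$ is light and $s=s_i(c)\ge2$, then*
$$\lambda_i(c)\le\binom s2\Big(1-\frac{\theta t}2+o(1/\log n)\Big),$$
*with equality if the origin of $c$ is pending.*

Part (d) suggests the clock $A(t)=t-\theta t^2/4$. Define the *due time* $T_{i,m}\in[0,T_0]$ of a cell by
$$A(T_{i,m})=\frac m{\theta M}+\zeta_{i,m},$$
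and put $T_{i,m}=\infty$ if there is no solution.

**Lemma 4 (Ignition).** *There is a deterministic $a\sim\pi^2/(2L)$ such that the points $(T_{i,m}-a)/\Delta$ converge to a Poisson process of intensity $e^y\,dy$. For fixed $k$, the communities contribute independent processes of intensity $k^{-1}e^y\,dy$.*

*Fix $y$ and a sequence $u=o(\Delta)$. Call a cell* early *if $T_{i,m}\le a+y\Delta$. With probability $1-o(1)$:*

*(a) If a label first ignites at a time $t\le a+y\Delta$, in cell $(i,m)$, and $V_i$ was calm at time $t-u$, then $t\ge T_{i,m}-o(\Delta)$.*

*(b) Every early cell is regular, its origin is pending at time 1, and its label stays inside $V_i$ until it ignites. It ignites by time $T_{i,m}+o(\Delta)$ unless $V_i$ ceases to be calm first.*

After ignition the growth is essentially deterministic.

**Lemma 5 (Capture).** *W.o.p., if $w_i(c)$ reaches $K$ before time $0.9T_0$, then $c$ captures $V_i$ within further time $O(1/K)=o(\Delta)$, provided that the other labels meanwhile satisfy the conditions for $V_i$ to be calm.*

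**Lemma 6 (Invasion).** *Fix $\rho>0$, and put $R'=\rho L^4$ and $\sigma'=\pi/\sqrt{2R'}$. W.o.p. the following hold for any label $c$ that ignites in $V_j$ at a time $T\le0.9T_0$ with $S(c)\subseteq V_j$.*

*(a) If $k$ is fixed and $R\le R'$, then $w_i(c)<K$ for all $i\ne j$ until time $T+\sigma'-o(\Delta)$.*

*(b) Suppose that $R\ge R'$, and that the nodes of $V_j$ activated after time $T+O(1/K)$ keep adopting $c$. Then by time $T+\sigma'+o(\Delta)$ every other $V_i$ has $w_i(c)\ge K$ or has ceased to be calm.*

Finally, the state at time 1 determines the output.

**Lemma 7 (Lock-in).** *Let $\tau=\delta/10$, and let $X$ be an $\mathcal F_\tau$-measurable set with at most $1/p$ nodes in each community. W.o.p. the following implication holds. Suppose that, for each $i$, all nodes of $V_i\setminus X$ activated in $[\tau,1]$ adopt the same label $c_i$. Suppose also that $k$ is fixed, or the $c_i$ are all equal, or they are all distinct. Then LPA halts within two sweeps, with label $c_i$ on all of $V_i$.*

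We now combine the lemmas, letting $n\to\infty$ and then $y\to\infty$ in Lemma 4. As long as only labels of early cells have ignited, every node activated before time 1 is ordinary, by Lemmas 2(c) and 4(b). Lemma 2(d) then gives:

$(\ast)$ once $c$ captures $V_i$, every node activated in $V_i$ adopts $c$, for as long as all other labels have $w_i\le B/2$.

Passing to a subsequence, we may assume that $R/L^4$ converges in $[0,\infty]$.

**Case 1: $R/L^4\to\infty$.** Here we allow any $k$ satisfying (H). Let $T<T'$ be the two smallest due times. The limit law of $(T'-T)/\Delta$ has no atom at zero. All communities are calm until the first ignition. By Lemma 4, that ignition occurs at time $T+o(\Delta)$, in the cell due at $T$. Let $c$ be its label.

Until a second label ignites, all other labels are light everywhere. During that period $c$ captures its own community by Lemma 5. Next apply $(\ast)$, Lemma 6(b) with arbitrarily large $\rho$, and Lemma 5 again. They show that $c$ captures every community by time $T+o(\Delta)$.

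By Lemma 4(a), no second label ignites that early. By $(\ast)$, no other label grows afterwards. Lemma 7 with $X=\emptyset$ shows that the output is a single class. For fixed $k$ this agrees with $\mathcal P(x)$, since $x\to0$.

**Case 2: $R=O(L^4)$.** Put $\sigma=\pi/\sqrt{2R}$. Since $L\sim2\log(1/p)$, we have $\sigma/\Delta\sim x$. Let $T_i$ be the smallest due time in $V_i$. By Lemma 4, the vector $((T_i-a)/\Delta)_i$ converges in law to $(\log(kZ_i))_i$. The corresponding cells are regular, so their labels $c_i\in V_i$ are distinct.

Rename the communities so that $T_1$ is smallest. On the scale $\Delta$, the due times and the times $T_i+\sigma$ have almost surely distinct limits, whenever these limits are finite. We can therefore follow the events in order.

By Lemma 6(a), no label reaches weight $K$ outside its own community before time $T_1+\sigma-o(\Delta)$. If $x\to\infty$, we use that lemma with arbitrarily small $\rho$, and no label does so before $\max_iT_i+\Delta$. By Lemmas 4 and 5, each $V_i$ with $T_i<T_1+\sigma$ is therefore captured by $c_i$ at time $T_i+o(\Delta)$.

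The remaining communities stay calm until $c_1$ reaches weight $K$ in them. By $(\ast)$ and Lemma 6(b), this happens at time $T_1+\sigma+o(\Delta)$. During the next $O(1/K)$ units of time, no new label ignites in them, by Lemma 4(a). The other ignited labels still have weight below $K$ there, by Lemma 6(a). Hence $c_1$ captures all of them.

Up to time 1 we have $f_i=O(R)=O(L^4)$ for all labels. So $(\ast)$ applies from each capture until time 1, and Lemma 7 gives the output. In it, $V_i$ is merged with $V_1$ exactly when $T_i-T_1>\sigma$. This is the law of $\mathcal P(x)$ in the limit. For $k=2$ we have $\mathbf P(|\log(Z_1/Z_2)|<x)=\tanh(x/2)$. ∎

## 4 Many Communities and Dense Cuts

With many communities, the condition $q\ll p^3$ is compatible with a dense cut, because the external edges of a node are spread over many labels.

**Theorem 2 (Cube law).** *Assume (H). In each of the following cases, with probability $1-o(1)$, LPA halts within two sweeps with the stated output.*

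*(a) If $q\le p^3n^{-\delta}$ and $k\le(np)^2n^{-\delta}$, the output is exactly $\{V_1,\dots,V_k\}$.*

*(b) If $q/(p^3\log^4n)\to\infty$, the output is a single class.*

For example, let the expected external degree be $\beta np$, for any constant $\beta>0$, and let $n^\delta\le k\le(np)^2n^{-\delta}$. Applying the theorem with a smaller $\delta$, we see that LPA recovers every community if $kp^2\ge n^\delta$, and merges all of them if $kp^2\log^4n\to0$.

*Proof.* Part (b) is Case 1 above. For part (a), put
$$\gamma=\delta/100,\qquad t_*=\frac{\pi^2}{2\log M},\qquad T=(1+2\gamma)t_*,\qquad m_0=M^{3\gamma}.$$
The next three lemmas assume the hypotheses of (a) and are proved in Appendix B. The first shows that no label wins in two places.

**Lemma 8 (No double ignition).** *With probability $1-o(1)$, up to time $T$ no label ignites in two communities, and all labels have $|S(c)|\le M$.*

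We stop the process if this conclusion fails.

**Lemma 9 (Timely capture).** *W.o.p. each $V_i$ is captured at a time $t_i\le T$, and at most $m_0$ labels have ignited in it by then.*

Call these labels the *candidates* of $V_i$. Among polynomially many communities, some may have candidates that explode almost simultaneously. Such ties must be broken as well.

**Lemma 10 (Symmetry breaking).** *W.o.p. each $V_i$ has a candidate $c_i$ that is adopted by every node of $V_i$ activated in $[\tau,1]$, except possibly by origins of candidates of $V_i$.*

The $c_i$ are distinct by Lemma 8. Lemma 7, with $X$ the set of exceptional origins, completes the proof. ∎

## 5 Conclusions and future work

Under (H), the success of LPA depends on whether communities produce their own dominant labels before the first such label can invade them. For fixed $k$ this race gives the full limit law. For growing $k\le(np)^2n^{-\delta}$ it gives the exponent 3, but our bounds leave a gap between $p^3n^{-\delta}$ and $p^3\log^4n$.

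We do not treat constant $p$, a constant ratio $q/p$, or degrees of order $\sqrt n$ and below. The last case seems the most interesting. For degrees well below $\sqrt n$ we expect no explosion in the first sweep, and Lemma 1 does not apply to later sweeps. It also remains to be seen whether the cube law holds for deterministic families of clustered expanders.

## A Omitted Proofs of Section 3

### Proof of Lemma 1

Fix a history. For an activated node $u$, let $b_{u,c}$ be the number of its previously activated neighbors with label $c$. The history determines this number. The multiplicity of $c$ at $u$ was $b_{u,c}$, plus the indicator of the edge $uc$ if $c$ was still pending.

The outcome $(c_u,j_u,\xi_u)$ prescribes the multiplicity and the tie-breaking variable of $c_u$. For each other label $c$, it requires that the multiplicity be below $j_u$, or be equal to $j_u$ with $U_{u,c}>\xi_u$. Each such condition involves only $U_{u,c}$ and at most one undecided pair, namely $uc$. Hence the conditional law is a product, and pairs of pending nodes are unconstrained.

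Let $h(b)$ equal $1$, $1-\xi_u$ or $0$ according as $b<j_u$, $b=j_u$ or $b>j_u$. For pending $v\ne c_u$, the odds of the edge $uv$ are multiplied by $h(b_{u,v}+1)/h(b_{u,v})\le1$. If $u$ does not shadow $v$, then $b_{u,v}=0$ and this factor is $1-\xi_u\mathbf 1_{j_u=1}$. ∎

### Proof of Lemma 2

**(a) and (b).** The activation counts follow from Chernoff bounds. The graph is independent of the activation times. So w.o.p. every node has degree at least $np/2$, and has $O(1/p)$ neighbors activated by time 1. This bounds the number of nodes it shadows. If $j_u=1$, then $\xi_u$ is the minimum of at least $np/2$ uniform variables. The event $\{j_u=1,\ \xi_u>p\}$ thus has probability at most $e^{-np^2/2}+n^{-\omega(1)}$.

A pending node $v\in V_i$ with $v\ne c$ can adopt $c$ in two ways. It may see $c$ twice, which has probability at most $p^2r_i(c)$ by Lemma 1. Or it may see $c$ once and prefer it to the labels of all its other pending neighbors. This has probability at most $pw_i(c)\cdot2/(np)$. The activation rate in $V_i$ is at most $M$, so (b) follows.

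An unclaimed label has $r_j=0$ for all $j$, so it is claimed at total rate $O(\eta)$. Thus w.o.p. only $O(M)$ labels with origin in $V_i$ are claimed. This completes (a).

We record three consequences. First, by Lemma 1,
$$\text{a fresh node }v\text{ has independent edges, with probabilities in }[(1-p)p_{uv},\,p_{uv}].\tag1$$
Second, if $|S(c)|\le H\le1/\varepsilon$, then
$$\sum_{i:\,s_i(c)\le1}\lambda_i(c)=O\big(H(\varepsilon H+\eta)\big).\tag2$$
Indeed, at most $H$ communities have $s_i(c)=1$, and each contributes $O(\varepsilon H+\eta)$. Those with $s_i(c)=0$ contribute $O(k\varepsilon H(\varepsilon H+\eta))$ in total. Third, a light label with $s=s_i(c)\ge2$ has
$$\lambda_i(c)\le\big(1+O(n^{-\delta/2})\big)\tbinom s2.\tag3$$

**(c).** While $c$ has not ignited and meets at most $K$ communities, we have $|S(c)|\le K^2$. By (2), it enters new communities at rate at most $n^{-\delta/2}$. W.o.p. it does so fewer than $K-1$ times.

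**(d).** Let $v\in V_i$ be pending and ordinary. Each node activated in $V_i$ so far saw label $v$ with probability at most $3Kp$. So w.o.p. only $O(K/p)$ nodes of $V_i$ shadow $v$.

By the argument for (b), a pending node $u\in V_j$ is adjacent to $v$ and adopts label $v$ with probability at most $p_{uv}(pw_j(v)+2/(np))$. The total rate of such events is
$$O\Big(w_i(v)+\varepsilon\sum_jw_j(v)+\eta\Big)=O(K),$$
because $\varepsilon\sum_jw_j(v)\le(1+k\varepsilon)\varepsilon|S(v)|=O(w_i(v))$. So w.o.p. $v$ sees its own label $O(K)$ times.

Put $s=s_i(c)$, so that $B\le s\le2M$ and $c\ne v$. By Lemma 1, the multiplicity of $c$ at $v$ is a sum of independent indicators with mean at least $ps-O(K)$. That of $c'\ne v$ is such a sum with mean at most $(1-\mu^{-1/3})ps$. Since $ps\ge\mu$, the first multiplicity exceeds the second, and also that of label $v$, except with probability $\exp(-\Omega(\mu^{1/3}))$. ∎

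### Proof of Lemma 3

**(a).** At most $2MT_0$ cells are born in $V_i$ by time $T_0$. By (3), a light cell has size at most
$$Y=\max\Big\{j\le K:\ \sum_{s=2}^{j-1}E_s\big/\tbinom s2\le2T_0\Big\}.$$
For $j\ge3$,
$$\mathbf P(Y\ge j)\le\frac{(j^2T_0)^{j-2}}{(j-2)!}\le(3ejT_0)^{j-2}.$$
Use this bound for $j\le j_0=\lfloor1/(6eT_0)\rfloor=\Theta(\log n)$, and use $Y\le K$ beyond $j_0$. We get $\mathbf E[Y^2;Y\ge3]=o(1)$.

The variables $Y$ of different cells are independent. By Hoeffding's inequality, w.o.p. the light cells of size at least 3 contribute $o(M/\log n)$ to $\sum_c\binom{s_i(c)}2$.

By Lemma 2(a), the claimed labels have total weight $O(M)$. Since $r_i\le\binom{s_i}2+f_iw_i$ for them, and $r_i=0$ for the others,
$$p^2\sum_{c\text{ light}}r_i(c)\le p^2\cdot\#\{\text{cells in }V_i\}+o(1/\log n).\tag4$$
This proves (a). In a calm community, the labels that are not light add at most $p^{3/4}$ to the left side of (4).

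**(b).** With probability $1-o(1)$, a fresh node has degree $(1+o(1))np/\theta$, has $(1+o(1))np$ fresh neighbors in $V_i$, and sees no label twice. It then copies a uniform neighbor, and so creates a regular cell with probability $\theta+o(1)$. Nodes that are not fresh are activated at total rate $O(\eta M)$.

Any other birth involves a claimed label with $s_i=1$. There are $O(M)$ light ones, each with rate $O(n^{-\delta/2})$. The remaining ones have total rate $O(p^{-5/4})=o(M)$. Origins of regular cells are activated at total rate $O(\eta M)$. The two counts now follow from Poisson concentration.

**(c).** The holders of $c$ have weight at least $w-1$, and $pw=o(1)$. By (1), a fresh node sees $c$ twice with probability at least $(1-o(1))p^2(w-1)(w-2)/2$. Independently, it sees no other label twice with probability $1-o(1)$.

**(d).** For a fresh node, let $N$ be the number of other labels that it sees at least twice. This is a sum of independent indicators. By (4) and the two counts in (b), $\mathbf EN=\theta t+o(1/\log n)$. Some other label is seen three times with probability $O(p^{1/2})$. Hence, given that the node sees $c$ exactly twice, it adopts $c$ with probability
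$$1-\tfrac12\mathbf EN+O\big((\mathbf EN)^2+p^{1/2}\big)=1-\tfrac{\theta t}2+o(1/\log n).$$
It sees $c$ exactly twice with probability at most $(1+O(n^{-\delta/2}))p^2\binom s2$, with equality if the origin is pending. Multiplicity one, multiplicity at least three, and nodes that are not fresh together contribute $O(\eta+pK)\binom s2$ to the rate. ∎

### Proof of Lemma 4

Let $F$ be the distribution function of $\zeta_{i,m}$. By (6) in Appendix C, $\int_0^tF\sim(2t^2/\pi^2)F(t)$ as $t\to0$. Define $a_0$ by $k\theta M\int_0^{a_0}F=1$. Then $a_0\sim\pi^2/(2L)$ and $2a_0^2/\pi^2\sim\Delta$. Since $1/M=o(\Delta)$, for each fixed $y$,
$$k\sum_{m\ge1}F\Big(a_0+y\Delta-\frac m{\theta M}\Big)\longrightarrow e^y.\tag5$$
The individual terms tend to zero and the drivers are independent. This gives the Poisson limits for the values $A(T_{i,m})$. Since $A'=1+o(1)$ on $[0,T_0]$, they also hold for the due times, with $a=A^{-1}(a_0)$.

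The same computation gives two further facts.

- The expected number of cells with $m/(\theta M)\ge z\Delta$ and $\zeta_{i,m}+m/(2\theta M)\le a_0+(y+1)\Delta$ tends to $2e^{y+1-z/2}$. So the cells satisfying the second inequality have $m/M=O(\Delta)$ in probability.
- With probability $1-o(1)$, every cell with $m\le M$ has $\zeta_{i,m}>2a/3$. By (3) and (8), no light cell then ignites within time $a/3$ of its birth. In particular, all communities are calm until time $a/3$.

**(a).** By the second fact, the cell was born while $V_i$ was calm. By Lemma 3(b), its birth time is $b=(1+o(1))m/(\theta M)+o(\Delta)$. By the definition of the driver and (8), ignition at time $t$ means that
$$\int_b^t\lambda_i(c)\Big/\binom{s_i(c)}2=\zeta_{i,m}-O(1/K).$$
By Lemma 3(d), and by (3) for the last $u$ units of time, the integral is at most $A(t)-A(b)+o(\Delta)$. The first fact now gives $A(b)=m/(\theta M)+o(\Delta)$. Hence $A(t)\ge A(T_{i,m})-o(\Delta)$.

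**(b).** By the first fact, early cells are born before time $a/3$. By Lemma 3(b), a given cell is born in that period and is not regular with probability $o(1)$, uniformly.

Call a regular cell *spoiled* if, before time 1, its origin is activated or its label leaves $V_i$ before igniting. By (2), spoiling has rate $O(n^{-\delta/2})$. It never coincides with a growth step of the cell. Apply the time-change theorem to these two counting processes, starting from the birth. The cell's driver is then independent of the history at birth and of the Poisson process that drives spoiling.

So a cell is early, and also irregular or spoiled, with probability $o(1)\cdot\mathbf P(\text{early})$. By (5) these probabilities sum to $o(1)$. For the remaining early cells Lemma 3(d) holds with equality, and the computation in (a) gives the upper bound on the ignition time. ∎

### Proof of Lemma 5

By (1), a fresh node sees $c$ twice with probability $\Omega(\min\{p^2w_i(c)^2,1\})$. Independently, by Lemma 3(a) and the hypothesis, it sees no other label twice with probability $1-o(1)$. After $j$ further gains, the rate of $c$ is thus $\Omega(\min\{(K+j)^2,M\})$. By (8) and a Chernoff bound, $B$ gains take time $O(1/K+B/M)=O(1/K)$ w.o.p. ∎

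### Proof of Lemma 6

Put $z_i(u)=w_i(c)/\sqrt{R'}$, evaluated at time $T+u/\sqrt{R'}$. Fix a large constant $Z$. We consider $u\le\pi/\sqrt2$, until $z_i$ reaches $Z$. Note that $Z\sqrt{R'}<K$.

In this period the integrated rate of $s_i(c)$ is $O(\sqrt{R'})=O(\log^2n)$. So for each fixed $\kappa>0$, w.o.p. $s_i(c)$ stays within $\kappa\sqrt{R'}$ of its integrated rate. We compare $z_i$ with $z(u)=\sqrt2\tan(u/\sqrt2)$. This function solves $z(u)=u+\frac12\int_0^uz^2$ and blows up at $u=\pi/\sqrt2$.

**(a).** Until some $z_i$ with $i\ne j$ reaches $Z$, we have $f_i(c)\le\varepsilon(s_j(c)+kK)\le(u+o(1))\sqrt{R'}$. Lemma 2(b) gives
$$z_i(u)\le u+\tfrac12\int_0^uz_i^2+\kappa+o(1).$$
By Grönwall's inequality, $z_i$ stays below $Z$ on any given compact subinterval of $[0,\pi/\sqrt2)$, if $Z$ is large and $\kappa$ is small.

**(b).** Now $f_i(c)\ge\varepsilon s_j(c)\ge(u-o(1))\sqrt{R'}$. While $V_i$ is calm, Lemma 3(c) gives
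$$z_i(u)\ge u+\tfrac12\int_0^uz_i^2-\kappa-o(1).$$
For small $\kappa$, it follows that $z_i$ reaches $Z$ before $u=\pi/\sqrt2$. By Lemma 3(c) and (8), the weight then reaches $K$ within time $O(1/(Z\sqrt{R'}))=O(\Delta/Z)$ w.o.p. Let $Z\to\infty$. ∎

### Proof of Lemma 7

For $t\ge1$, put $D=np(1-e^{-\eta t})\ge(1-o(1))/p$. By Chernoff bounds, w.o.p. every node $v\in V_i$ has, for all $t\ge1$:

- $(1+o(1))D$ activated neighbors in $V_i$;
- $o(D)$ activated neighbors in each other community;
- at most $1/(5p)$ neighbors activated before time $\tau$, and $O(1/p)$ activated before time 1.

By Lemma 1 at time $\tau$, w.o.p. each node pending at that time has at most $\log^2n$ neighbors among the nodes of $X$ pending at that time.

We use induction on the activations after time 1. A node of $V_i$ sees $c_i$ at least $(4/5-o(1))D$ times. Any other label equals $c_j$ for only boundedly many $j$, so the node sees it at most $(1/5+o(1))D$ times. It therefore adopts $c_i$.

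After the first sweep, every node of $V_i$ sees $c_i$ at least $(1-o(1))np$ times, and any other label $O(1/p)+o(np)=o(np)$ times. By induction this remains true throughout the second sweep. After that sweep all of $V_i$ holds $c_i$, and the algorithm halts. It halts after the first sweep only if this state has already been reached. ∎

## B Omitted Proofs of Section 4

### Proof of Lemma 8

Put $g=R+\eta\le2n^{-\delta}$. The expected number of claimed labels is $O(kM)$. Follow one of them from the moment it is claimed. Stop at time $T$, at its second ignition, or when $|S(c)|>M$. In this period $f_i(c)\le R$, so (3) applies to each of its cells until that cell ignites.

Call a gain *rare* if it occurs in a community with $s_i(c)\le1$. By (2), rare gains have rate $O(Hg)$ while $|S(c)|\le H\le M$. So w.o.p. there are $O(Mg)+\log^2n$ of them, and
$$|S(c)|\le2MT+O(KMg+K\log^2n)=o(M).$$
Thus the size bound w.o.p. does not cause the stop.

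The quantity $\sum_i\min\{s_i(c),2\}$ starts at 2 and increases only at rare gains. After $J$ rare gains there are therefore at most $\binom J2$ pairs of cells. Apply the time-change theorem to the rare gains and to the cells of $c$, in order of birth. The number of rare gains made while $|S(c)|\le H$ is then bounded by a Poisson variable $J$ that is independent of the drivers and has $\mathbf E\binom J2=O(H^2g^2)$.

Suppose that two cells ignite, and let $\zeta,\zeta'$ be their driver sums. There are two possibilities.

- *Both were born before the first ignition.* We may take $H=K^2$. Both sums are at most $(1+o(1))T$, which by (6) has probability at most $M^{-2+4\gamma}$.
- *The second was born after the first ignition.* We take $H=M$. Now $\zeta+\zeta'\le(1+o(1))T$, which by (7) has probability at most $M^{-4+8\gamma}$.

The expected number of labels that ignite twice is therefore
$$O(kMg^2)\big(K^4M^{-2+4\gamma}+M^2M^{-4+8\gamma}\big)=O(kg^2M^{-1+8\gamma}).$$
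Finally, $kR^2/M=k\varepsilon R=O(n^{-\delta})$ and $k\eta^2/M=k/(np)^2\le n^{-\delta}$. Since $M\le n$, the bound is $O(n^{-\delta+8\gamma})=o(1)$. ∎

### Proof of Lemma 9

Up to time $T$ all labels have $f_i\le R$. So a label is light in $V_i$ unless it has ignited there. By (3), (6) and (8), ignition by time $T$ requires an event of probability at most $M^{-1+2\gamma}$ for the cell's driver. There are at most $M$ cells in $V_i$, so w.o.p. at most $m_0\le p^{-1/4}$ of them ignite.

Suppose that $V_i$ stays calm until time $(1+\gamma)t_*$. During $[\Delta,2\Delta]$ it has $\Omega(M\Delta)$ cells with pending origin, by Lemma 3(b). Those of size 2 grow at rate at least $1/2$, by Lemma 3(d). So w.o.p. $\Omega(M\Delta^2)$ cells reach size 3 by time $2\Delta$.

From size 3 on, these cells grow at rate at least $(1-o(1))\binom{s-1}2$, by Lemma 3(c). Apply the time-change theorem to them, in the order in which they reach size 3. Their times to exceed size $p^{-1/2}$ are at most $1+o(1)$ times independent variables with distribution $F$. Since
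$$F\big((1+\gamma/2)t_*\big)=M^{-1/(1+\gamma/2)+o(1)},$$
w.o.p. one of them exceeds that size before time $(1+\gamma)t_*$. This contradicts calmness.

So by time $(1+\gamma)t_*$ some label has $w_i>p^{-1/2}$. Let $W$ be the total size in $V_i$ of the labels ignited there. The largest of them has size at least $W/m_0$. A fresh node that sees it twice, and sees no light label twice, increases $W$. By Lemma 3(a), $W$ grows at rate $\Omega(\min\{W^2/m_0^2,M\})$.

By (8), $W$ reaches $m_0B$ within further time $O(m_0^2p^{1/2}+m_0B/M)=o(t_*)$ w.o.p. By then some label has size $B$. ∎

### Proof of Lemma 10

**Only candidates matter.** We claim that, w.o.p., during $[t_i,1]$ all labels have $f_i\le1$ and all non-candidates have $w_i\le3K$. Stop at the first violation in any community.

Until then, ordinary nodes of $V_i$ adopt only candidates, by Lemma 2(d). The other nodes of $V_i$ are origins of its candidates, so there are at most $m_0$ of them. Each adopts a given non-candidate with probability at most $3Kp$, by Lemma 1. So w.o.p. a non-candidate gains fewer than $K$ members in $V_i$.

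Up to time $T$ we have $|S(c)|\le M$. Afterwards, a label gains at most $2M$ members in the one community where it may be a candidate. W.o.p. it gains at most $6km_0Kp+\log^2n$ elsewhere. Hence $f_i\le3R+O(m_0Kp+\varepsilon\log^2n)=o(1)$, and the claim follows.

Let $t_i'$ be the first time a candidate has size $4B$. At most $5m_0B$ nodes of $V_i$ are activated in $[t_i,t_i']$, so $t_i'=o(1)$. It suffices to show that all other candidates have size below $3B$ at time $t_i'$. Lemma 2(d) then makes every later ordinary node adopt the leader, while the other candidates gain at most $m_0$ members.

**The drift between two candidates.** Fix candidates $c,c'$ with sizes $s,s'$, and put $y=s-s'$ and $\ell=B\mu^{-1/4}$. Start when $\min\{s,s'\}=B$. Stop at time $t_i'$ or when $|y|\ge\ell$.

Consider an activation in $V_i$, and assume by symmetry that $y\ge0$. Let $\alpha$ and $\alpha'$ be the probabilities that $c$ and $c'$ gain a member. We show that
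$$\alpha-\alpha'\ge\frac y{4\ell}(\alpha+\alpha')-O(p\mu).$$

The activated node is uniform among at least $n/2$ pending nodes. By Lemma 2(a), it is shadowed on average by $O(B/(np))=O(pB)$ holders of $c$ or $c'$ in $V_i$. Use Lemma 1, the bound $f_i\le1$, and Le Cam's inequality. At a cost of $O(p\mu)$ in total variation, we may replace the two multiplicities by independent Poisson variables of means $ps$ and $ps'$, independent of the other multiplicities.

Condition on the other multiplicities and on the sum of these two, which is w.o.p. at least $\mu$. Let $D$ be the absolute difference of the two. Given $D>0$, label $c$ is the one ahead with odds $(s/s')^D$. Thus, given $D$ and given that one of the two labels is chosen, the bias toward $c$ is $\tanh(\frac D2\log(s/s'))$.

Both this bias and the probability that one of the two is chosen are nondecreasing in $D$. They are therefore positively correlated. Binomial point probabilities here are $O(\mu^{-1/2})$, so $D\ge\mu^{1/3}$ with probability at least $1/2$. Also $\log(s/s')\ge y/(4B)$. The mean bias is thus at least $\frac12\tanh(y/\ell)\ge y/(4\ell)$, as required.

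**A potential function.** Put $h=10\ell$, $\Phi(y)=1/(h+y^2)$ and $u=y^2/(h+y^2)$. Then
$$\frac y{4\ell}\frac{\Phi'}{\Phi}+\frac{\Phi''}{2\Phi}=-\frac{5u}h+\frac{(4u-1)(1-u)}h\le-\frac1h .$$
Moreover $|\Phi'|\le h^{-1/2}\Phi$ and $|\Phi'''|=O(h^{-3/2})\Phi$.

Let $G$ count the gains of $c$ and $c'$. By Taylor's formula, each activation multiplies the conditional expectation of $\Phi(y)e^{G/(2h)}$ by at most $1+O(p\mu/\sqrt h)$. Over $5m_0B$ activations the total factor is $\exp(O(m_0\mu^2/\sqrt h))=O(1)$, because $h\ge1/p$ and $m_0\mu^2=O(p^{-1/4})$. By Markov's inequality, $G$ reaches $B$ before we stop with probability
$$O(\ell)\,e^{-B/(2h)}=O(\ell)\,e^{-\mu^{1/4}/20}=n^{-\omega(1)}.$$

So w.o.p., for all pairs of candidates, $\min\{s,s'\}$ cannot pass $2B$ before time $t_i'$ unless $|y|$ has reached $\ell$. Once $|y|\ge\ell$, Lemma 2(d) applies until time $t_i'$, because $\ell-m_0-1\ge4B\mu^{-1/3}$. The smaller label then gains at most $m_0$ further members, and so stays below $3B$. ∎

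## C Mathematical Tools

**Time-change theorem (Meyer; see [BN88]).** Let $N_1,\dots,N_m$ be counting processes with continuous compensators $\Lambda_1,\dots,\Lambda_m$ and no common jumps. If all compensators tend to infinity, then $N_j=\Pi_j\circ\Lambda_j$ for independent unit-rate Poisson processes $\Pi_j$, which are also independent of the initial $\sigma$-field.

We apply this after continuing our stopped processes with independent unit-rate Poisson processes. In particular, bounds on rates give Poisson tail bounds on counts.

**Le Cam's inequality.** A sum of independent indicators with means $p_j$ is within total variation distance $\sum_jp_j^2$ of the Poisson law with the same mean.

**The explosion time.** The variable $\zeta=\sum_{s\ge2}E_s/\binom s2$ is the height of Kingman's coalescent. Its distribution function is [Tav84]
$$F(t)=\sum_{j\ge0}(-1)^j(2j+1)e^{-j(j+1)t/2}.$$
By Jacobi's identity this equals $\prod_{j\ge1}(1-e^{-jt})^3$. The classical estimate $\prod_{j\ge1}(1-e^{-jt})\sim\sqrt{2\pi/t}\,e^{-\pi^2/(6t)}$ then gives
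$$F(t)\sim(2\pi/t)^{3/2}e^{-\pi^2/(2t)}\qquad(t\to0).\tag6$$
Let $\zeta'$ be an independent copy of $\zeta$. Splitting $[0,t]$ into short intervals and using $1/u+1/u'\ge4/(u+u')$, we get
$$\mathbf P(\zeta+\zeta'\le t)\le\exp\big(-(2\pi^2-o(1))/t\big)\qquad(t\to0).\tag7$$
Finally, $\mathbf E\exp\big(\frac{J^2}2\sum_{j\ge J}E_j/j^2\big)\le e^{2J}$ for every integer $J\ge1$, so
$$\mathbf P\Big(\sum_{j\ge J}E_j/j^2>6/J\Big)\le e^{-J}.\tag8$$
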